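# The Price of Bootstrapping: Optimal Step Sizes for Online TD Learning and Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare online temporal-difference (TD) learning with Monte Carlo estimation when the step sizes of TD are chosen as well as possible. On tabular problems of horizon $H$, no rule that sets step sizes without reading the rewards keeps the mean-squared error of TD within a constant factor of Monte Carlo. The best worst-case factor is $\Theta(\log H)$. It is asymptotic to $\sqrt{H/\pi}$ if all stages share one rule, to $H/(2\ln H)$ if the number of episodes is unknown, and to $H/\ln H$ under both restrictions. Explicit rules attain these bounds. The same factors describe the loss of Q-learning relative to the model-based estimator when the optimal policy is unique.

## 1 Introduction

A value function can be estimated from episodes in two basic ways. Monte Carlo (MC) averages observed returns. TD learning [17] bootstraps: it moves each estimate toward a target built from the estimate at the next state. Q-learning [20] does the same for control. Sutton and Barto [18, Section 6.2] describe it as open whether one of TD and MC converges faster than the other, and note that even the right formulation is unclear. One difficulty is that the speed of TD depends heavily on its step sizes, so a comparison at particular step sizes may only reflect poor tuning. We therefore optimize over the step sizes.

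The comparison is well understood for *batch* TD, which solves the empirical Bellman equation. Batch TD is asymptotically at least as accurate as MC, and its gain is known exactly [2, 8]. Averaging the iterates in a second table recovers the batch variance [15]. Phased variants of TD are studied in [10, 13]. For the standard online algorithm, Singh and Dayan [16] derive error recursions and explore them numerically. Chains on which particular step sizes make bootstrapping slow appear in [1, 19], and particular families of step sizes are analyzed in [4, 6].

Online TD is also known to be minimax optimal, or nearly so, for discounted problems [12, 14]. Such bounds concern the hardest instance and do not compare two algorithms on the same instance. Khamaru et al. [11] ask whether TD is optimal instance by instance, and give simulation evidence that it is not at finite sample sizes. We know of no earlier lower bound on this loss that grows with the horizon and covers every schedule.

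The closest result of that type concerns least squares. Ge et al. [7] show that the last iterate of stochastic gradient descent loses a factor of order at least $\kappa/\log\kappa$ when the number of steps is unknown, where $\kappa$ is the condition number, and only a logarithmic factor when it is known. Their obstruction is that one step size must serve many eigenvalues. In our hard instances all eigenvalues of the mean dynamics are equal, and a loss remains even if every coordinate has its own schedule.

We make two contributions.

**(1) Lower bounds for every schedule.** On a chain, the error of TD equals the collision probability of a random episode index. Each bootstrap moves this index into the past, and spreading the index out forces it to move further. This gives lower bounds for four classes of step-size rules.

**(2) Matching rules.** For a broad family of rules, the chain is the worst case among all finite-horizon problems. We construct rules that match the lower bounds, including the leading constant in three of the four classes.

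## 2 TD Learning, Q-Learning and Monte Carlo

Consider a finite undiscounted Markov decision process (MDP) whose states are divided into stages $1,\dots,H$. A state-action pair $x=(s,u)$ at stage $h(x)$ produces a bounded random reward $R$ and a state $S'$ of the next stage. An episode ends after stage $H$, and terminal values are zero.

Episodes are independent and follow a fixed behavior policy, which visits each pair $x$ with probability $\mu_x>0$. Write $Q^*$ and $V^*$ for the optimal value functions. We assume that each state $s$ has a unique optimal action $\pi^*(s)$.

### 2.1 TD Learning and Q-Learning

Start from $Q_0=0$. When episode $k$ visits $x$, Q-learning sets
$$Q_k(x)=(1-\alpha)Q_{k-1}(x)+\alpha\Big(R+\max_{u}Q_{k-1}(S',u)\Big),\tag{1}$$
where $\alpha$ is the step size. Unvisited entries do not change. With one action per state, (1) is TD(0), and we write $V_k$ for $Q_k$.

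### 2.2 Monte Carlo and the Batch Benchmark

Let $\sigma^2(x)=\operatorname{Var}(R+V^*(S')\mid x)$. Let $G(x,y)$ be the probability that a trajectory starting at $x$ and then following $\pi^*$ visits $y$. Our benchmark is
$$v(x)=\sum_y G(x,y)^2\,\frac{\sigma^2(y)}{\mu_y}.$$
This is the asymptotic variance of the batch, or model-based, estimator; see [2] for the case of one action.

With one action, MC averages the returns observed from $x$. Its mean-squared error after $n$ episodes, multiplied by $n$, tends to
$$v_{\rm MC}(x)=\frac1{\mu_x}\sum_yG(x,y)\sigma^2(y).$$
In this case $\mu_y\ge\mu_xG(x,y)$, so $v\le v_{\rm MC}$.

### 2.3 Step-Size Rules

A *rule* for horizon $H$ is a function $\alpha(n,k,h,N)\in[0,1]$. Its arguments are the total number of episodes $n$, the current episode $k$, the stage $h$, and the number $N$ of visits to the updated pair, including the current visit. A rule is *uniform* if it ignores $h$, and *anytime* if it ignores $n$. Its *price* is
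$$\rho(\alpha)=\sup\ \limsup_{n\to\infty}\frac{n\,\mathbb E\,(Q_n(x)-Q^*(x))^2}{v(x)}.$$
The supremum is over all MDPs and behavior policies as above, and all $x$ with $v(x)>0$.

## 3 Main Results

We first express the price through a random index and then optimize over rules.

### 3.1 Preliminaries

The *chain* has one state per stage and one action. On the chain $N=k$, so a rule reduces to an array $a_k(h)=\alpha(n,k,h,k)$.

Mark each pair $(k,h)$ independently with probability $a_k(h)$. Let $L_h(k)$ be the largest $l\le k$ such that $(l,h)$ is marked, or $0$ if there is none. In particular, $L_h(k)=0$ for $k\le0$. For $i\le j$, define
$$T_{ii}=L_i(n),\qquad T_{i,j+1}=L_{j+1}(T_{ij}-1),\qquad q_{ij}(n)=\sum_{l=0}^n\mathbb P(T_{ij}=l)^2 .$$
Thus $q_{ij}(n)$ is the collision probability of $T_{ij}$.

**Lemma 1.** *On the chain, let the reward at stage $j$ be uniform on $\{0,2\}$ and let all other rewards be zero. For $i\le j$, we have $v(i)=v_{\rm MC}(i)=1$ and $\mathbb E(V_n(i)-V^*(i))^2=q_{ij}(n)$. Hence every rule satisfies*
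$$\rho(\alpha)\ge\limsup_{n\to\infty}\ \max_{i\le j}\,nq_{ij}(n).\tag{2}$$

*Proof.* Unrolling (1) at stage $h$ gives the target of episode $l$ the weight $a_l(h)\prod_{r=l+1}^k(1-a_r(h))=\mathbb P(L_h(k)=l)$. Doing so at stages $i,\dots,j$ gives $V_n(i)=\sum_{l\ge1}\mathbb P(T_{ij}=l)R_l$. The rewards $R_l$ are independent, with mean and variance one. The terms $l\ge1$ of $q_{ij}(n)$ give the variance, and the term $l=0$ is the squared bias. ∎

**Lemma 2.** *If $T,T'$ are independent, integer-valued, and have collision probabilities at most $q$, then $\mathbb E|T-T'|\ge(1/q-1)/4$.*

*Proof.* By Cauchy–Schwarz, every atom of $T-T'$ has mass at most $q$. Let $U$ be independent and uniform on $[-\frac12,\frac12]$. Then $T-T'+U$ has density at most $q$, so its mean absolute value is at least $1/(4q)$. Finally, $\mathbb E|U|=1/4$. ∎

Call a family of arrays, indexed by $n$, *regular* if there are constants $c,c'>0$ such that, for all large $n$ and all $h$,
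$$a_k(h)\le ck^{-3/4}\quad(k\le n),\qquad a_k(h)\ge 1/k\quad(k\le c'n).$$
We extend such a family to all MDPs by the rule $\alpha=\min\{1,ka_k(h)/N\}$. The next two lemmas are proved in Appendix A.

**Lemma 3.** *For the rule given by a regular family, and for every MDP and pair $x$,*
$$\Big(\mathbb E(Q_n(x)-Q^*(x))^2\Big)^{1/2}=\Big(\sum_{y:\,h(y)\ge h(x)}G(x,y)^2\frac{\sigma^2(y)}{\mu_y}\,q_{h(x)h(y)}(n)\Big)^{1/2}+O(n^{-3/4}).$$
*In particular, equality holds in (2).*

**Lemma 4.** *Let $g_h:[0,1]\to[1,\infty)$ be continuous, and let $\alpha=\min\{1,g_h(k/n)/N\}$. This rule comes from a regular family, and $nq_{ij}(n)\to\int_0^1f_{ij}^2$ for probability densities $f_{ij}$ with the following properties.*

1. *If every $g_h$ is constant, $f_{ij}$ is the density of a product of independent $\mathrm{Beta}(g_h,1)$ variables, $i\le h\le j$.*
2. *If $g_i=\dots=g_{i+m}=g$, put $\tau(t)=\int_t^1g(z)\,dz/z$, with inverse $t(\tau)$, and $p_m(\tau)=e^{-\tau}\tau^m/m!$. Then*
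$$\int_0^1f_{i,i+m}^2=\int_0^\infty\frac{g(t(\tau))}{t(\tau)}\,p_m(\tau)^2\,d\tau.\tag{3}$$

Write $c_m=\int_0^\infty p_m^2=\binom{2m}{m}2^{-2m-1}$, so that $c_m\sim1/(2\sqrt{\pi m})$. For constant $g$ we have $t(\tau)=e^{-\tau/g}$, and (3) equals
$$F(g,m)=g\,c_m\Big(1-\frac1{2g}\Big)^{-(2m+1)}.\tag{4}$$
The ratio $c_{m+1}/c_m=(2m+1)/(2m+2)$ increases with $m$. Thus $F(g,\cdot)$ is log-convex, and its maximum over an interval is at an endpoint.

### 3.2 Comparison of TD Learning and Monte Carlo

**Theorem 1.** *The infimum of $\rho(\alpha)$ is*

- **(a)** *between $\frac18\lfloor\log_2H\rfloor$ and $\lfloor\log_2H\rfloor+2$ over all rules;*
- **(b)** *$(1+o(1))\sqrt{H/\pi}$ over uniform rules;*
- **(c)** *$(\frac12+o(1))H/\ln H$ over anytime rules;*
- **(d)** *$(1+o(1))H/\ln H$ over uniform anytime rules.*

*Here $o(1)$ refers to $H\to\infty$. All four statements remain true if we restrict to one action and replace $v$ by $v_{\rm MC}$.*

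For uniform rules, most of the loss remains even when the schedule is tuned to one known problem and one state.

**Theorem 2.** *On the chain, let all rewards be independent and uniform on $\{0,2\}$, so that MC has mean-squared error $H/n$ at the first state. Let $r_n$ be the smallest ratio of the error of TD at that state to $H/n$, over all sequences $a_1,\dots,a_n\in[0,1]$ shared by the stages. Then $\liminf_n r_n$ and $\limsup_n r_n$ are both $(\frac89+o(1))\sqrt{H/\pi}$ as $H\to\infty$.*

**Remark 1.** Under this formulation of the question in [18], neither method dominates, but their advantages differ in size. The advantage of TD is unbounded already for $H=2$. If $J$ equally likely initial states lead to one state, which carries the only reward and has variance one, then $v=1$ and $v_{\rm MC}=J$ at each initial state. The worst-case advantage of MC is the factor in Theorem 1.

**Remark 2.** On the chain, the history of states and actions is deterministic. The lower bounds in (a) and (c) therefore also cover rules that inspect this history and know the transition law. A discount factor multiplies the errors of both methods in Lemma 1 by the same number, so it does not affect the lower bounds.

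**Proof of Theorems 1 and 2.** All lower bounds use the chain, where $v=v_{\rm MC}$. With one action we always have $v\le v_{\rm MC}$. The last sentence of Theorem 1 therefore follows from the arguments below.

**Lower bound in (a).** Fix $n$ and put $q=\max_{i\le j}q_{ij}(n)$. The maps $k\mapsto L_h(k-1)$ are nondecreasing and do not increase a nonnegative argument. For $i\le j<j'$, this gives
$$T_{ij'}\le\min\{T_{ij},T_{j+1,j'}\}.$$
The two variables on the right use disjoint stages and are independent. By Lemma 2,
$$\mathbb ET_{ij'}\le\tfrac12\big(\mathbb ET_{ij}+\mathbb ET_{j+1,j'}\big)-\tfrac18(1/q-1).$$
By induction, $\mathbb ET_{ij}\le n-r(1/q-1)/8$ whenever $[i,j]$ contains $2^r$ stages. Take $r=\lfloor\log_2H\rfloor$. Since $T_{ij}\ge0$, we get $q\ge r/(8n+r)$, and (2) gives the claim.

**Upper bound in (a).** Let $\nu(h)$ be the exponent of $2$ in $h$. On every interval of positive integers, $\nu$ has a unique maximizer. This is the standard conflict-free coloring of intervals [5]. Set
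$$m=\lfloor\log_2H\rfloor+1,\quad b=\lfloor n/(m+1)\rfloor,\quad t_h=(m-\nu(h))b,\quad \eta=1/\lceil n^{3/4}\rceil,$$
and
$$a_k(h)=\begin{cases}\max\{\eta,1/k\},&k\le t_h,\\ \min\{\eta,1/(k-t_h)\},&t_h<k\le t_h+b,\\ 0,&k>t_h+b.\end{cases}$$
Each stage first tracks its target quickly, then averages over one block of episodes, and then stops. This family is regular.

Fix $i\le j$. Let $h^*$ maximize $\nu$ on $[i,j]$, and put $t=t_{h^*}$. Every other stage $h$ in the interval has $t_h\ge t+b$.

Let $d=\lceil n^{4/5}\rceil$ and take $n$ large. For $k\ge b/2$, we have $L_h(k)\ge\min\{k,t_h\}-d$ except with probability at most $(1-\eta)^d=o(1/n)$. Thus, except with probability $o(1/n)$, the argument passed to $L_{h^*}$ is at least $t+b-H(d+1)$. For the same reason, $\mathbb P(T_{ij}<1/\eta)=o(1/n)$.

Condition on an argument $k\ge t+b-H(d+1)$, and put $k'=\min\{k,t+b\}$. For $t+1/\eta\le l\le k'$,
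$$\mathbb P(L_{h^*}(k)=l)=\frac1{l-t}\prod_{r=l+1}^{k'}\Big(1-\frac1{r-t}\Big)=\frac1{k'-t}.$$
This probability is smaller for $1/\eta\le l<t+1/\eta$, and zero for $l>k'$.

Each subsequent stage in $[i,j]$ has the constant step size $\eta$ on $[1/\eta,t+b]$. On that range it convolves the law of the index with a geometric law, which cannot increase the largest atom. Hence $\mathbb P(T_{ij}=l)\le(1+o(1))/b$ uniformly over $l\ge1/\eta$. It follows that $\limsup_n nq_{ij}(n)\le m+1$, and Lemma 3 completes (a).

**Lower bounds in (b) and Theorem 2.** For a uniform rule, $T_{1j}$ has the law of the position of the $j$th success, counted backward from $n$, in independent trials with probabilities $a_k$. Let $X_k$ count the successes in $(k,n]$, and put $\tau_k=\mathbb EX_k$. For $k\ge1$,
$$\mathbb P(T_{1j}=k)=a_k\,\mathbb P(X_k=j-1).$$

Fix a small $\varepsilon>0$. If $\mathbb P(T_{1H}=0)>\varepsilon$, then $nq_{1H}(n)>n\varepsilon^2$, which suffices for large $n$. Otherwise $\tau_0\ge H\,\mathbb P(X_0\ge H)\ge(1-\varepsilon)H$.

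Consider $k$ with $\varepsilon H\le\tau_k\le(1-\varepsilon)H$. Parseval's identity gives
$$\sum_m\mathbb P(X_k=m)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{l>k}\big(1-2a_l(1-a_l)(1-\cos z)\big)\,dz\ge\frac1{2\pi}\int_{-1}^1(1-z^2)^{\tau_k}dz.$$
Here each factor is nonnegative, and for $|z|\le1$ it is at least $1-a_lz^2\ge(1-z^2)^{a_l}$. The right side is asymptotic to $1/(2\sqrt{\pi\tau_k})$. By Chebyshev's inequality, the terms with $m+1>(1+\varepsilon)\tau_k$ contribute $O_\varepsilon(\tau_k^{-2})$. Also $(1+\varepsilon)\tau_k\le H$. Hence, for $\theta\in\{0,\frac12\}$ and $H$ large in terms of $\varepsilon$,
$$\varphi_k:=\sum_{j=1}^Hj^{-\theta}\,\mathbb P(X_k=j-1)^2\ge\frac{1-\varepsilon}{2\sqrt\pi}\,\tau_k^{-\theta-1/2}.$$

Since $a_k=\tau_{k-1}-\tau_k\le1$, the intervals $[\tau_k,\tau_{k-1}]$ for these $k$ cover $[\varepsilon H+1,(1-\varepsilon)H]$. By Cauchy–Schwarz,
$$n\sum_{j}j^{-\theta}q_{1j}(n)\ge n\sum_ka_k^2\varphi_k\ge\Big(\sum_ka_k\sqrt{\varphi_k}\Big)^2\ge\frac{1-\varepsilon}{2\sqrt\pi}\Big(\int_{\varepsilon H+1}^{(1-\varepsilon)H}\tau^{-\theta/2-1/4}d\tau\Big)^2.$$
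Divide by $\sum_jj^{-\theta}\sim H^{1-\theta}/(1-\theta)$. As $H\to\infty$ and then $\varepsilon\to0$, the weighted average of the numbers $nq_{1j}(n)$ is at least
$$(1-o(1))\,\frac{1-\theta}{2(3/4-\theta/2)^2}\sqrt{H/\pi}.$$
For $\theta=\frac12$ the coefficient is $1$, which proves the lower bound in (b). For $\theta=0$ it is $\frac89$. In Theorem 2, the expansion of Lemma 1 shows that the error of TD is at least $\sum_jq_{1j}(n)$, because the variances add and all biases have the same sign. This proves that lower bound too.

**Upper bounds in (b) and Theorem 2.** Fix $\varepsilon>0$ and $\beta>1$. Put $\Lambda=(1+2\varepsilon)H$ and $g_0=2(1+\varepsilon)^2/\varepsilon^2$. At every stage use
$$g(t)=g_0+\beta\Lambda\,t(1-t)^{\beta-1},\qquad\text{so that}\qquad \tau(t)=g_0\ln(1/t)+\Lambda(1-t)^\beta.$$
Then $g(t)/t\le g_0/t+\beta\Lambda^{1/\beta}\tau^{1-1/\beta}$. We insert this in (3), with $m<H$.

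On $\tau\le(1+\varepsilon)H$, we have $(1-t)^\beta\le(1+\varepsilon)/(1+2\varepsilon)$, so $g_0/t$ is bounded independently of $H$. On $\tau>(1+\varepsilon)H$, we have $1/t\le e^{\tau/g_0}$, and the Poisson Chernoff bound gives $p_m(\tau)\le e^{-\tau/g_0}$. The term $g_0/t$ therefore contributes $O_{\varepsilon,\beta}(1)$.

The function $p_m^2/c_m$ is a Gamma density with mean $m+\frac12$. Jensen's inequality now gives
$$\int_0^1 f_{i,i+m}^2\le\beta\Lambda^{1/\beta}c_m\big(m+\tfrac12\big)^{1-1/\beta}+O_{\varepsilon,\beta}(1).\tag{5}$$
For $\beta=2+\varepsilon$, the maximum of the right side over $m<H$ is asymptotic to $\frac\beta2(1+2\varepsilon)^{1/\beta}\sqrt{H/\pi}$. For $\beta=\frac43$, its average over $m<H$ is asymptotic to $\frac89(1+2\varepsilon)^{3/4}\sqrt{H/\pi}$. Apply Lemma 3 and let $\varepsilon\to0$. This completes (b) and Theorem 2.

**Lower bound in (c).** Take an anytime rule and put $C=\rho(\alpha)+1$. We may assume $C\le H$. By (a), $C\to\infty$ as $H\to\infty$. The array does not depend on $n$, and (2) gives $q_{ij}(k)\le C/k$ for all large $k$.

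Fix a stage $h$. Write $a_l=a_l(h)$, $q_l=q_{hh}(l)$ and $M_l=\mathbb E[l+1-L_h(l)]$. Then
$$q_l=(1-a_l)^2q_{l-1}+a_l^2,\qquad M_l=(1-a_l)M_{l-1}+1.$$
Let $\varepsilon=C^{-1/2}$. For large $k$, set $k_0=\lceil(1-\varepsilon)k\rceil$ and $\bar q=C/((1-\varepsilon)k)$, so that $q_l\le\bar q$ for $k_0\le l\le k$. For $k_0<l\le k$, the potential $\Phi_l=M_l+q_l/(4\bar q^2)$ satisfies
$$\Phi_l\ge(1-a_l)\Phi_{l-1}+1+\frac{a_l^2}{4\bar q^2}-\frac{a_l}{4\bar q}\ge(1-a_l)\Phi_{l-1}+\frac{3a_l}{4\bar q}.$$
Hence $\Phi_k\ge\frac3{4\bar q}\big(1-\mathbb P(L_h(k)\le k_0)\big)$. Markov's inequality bounds this probability by $M_k/(\varepsilon k)$. Using $q_k\le\bar q$, we obtain $M_k\ge1/(2\bar q)-\varepsilon M_k$. That is,
$$M_k\ge\delta k,\qquad \delta=\frac{1-\varepsilon}{2C(1+\varepsilon)}=\frac{1-o(1)}{2C}.$$
There is therefore a constant $B$, independent of $k$ and $h$, such that $\mathbb EL_h(k)\le(1-\delta)k+B$ for all $k\ge0$. The stages are independent, so
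$$\mathbb ET_{1H}\le e^{-\delta H}n+HB.\tag{6}$$
On the other hand, let $T'$ be an independent copy of $T_{1H}$. For large $n$, Lemma 2 gives
$$\mathbb ET_{1H}\ge\tfrac12\mathbb E|T_{1H}-T'|\ge\frac n{8C}-\frac18.$$
Letting $n\to\infty$ yields $\delta H\le\ln(8C)\le\ln(8H)$. Thus $C\ge(\frac12-o(1))H/\ln H$.

**Upper bound in (c).** Fix $\varepsilon>0$. Use the constant $g_h=1$ at stages $\lceil H/3\rceil$ and $\lceil2H/3\rceil$, and $g_h=g=(1+\varepsilon)H/\ln H$ at all others.

An interval that avoids both special stages has $j-i\le H/3$. By (4), $F(g,0)\sim g/2$ and $F(g,\lfloor H/3\rfloor)=O(gH^{-1/6})$. Log-convexity gives $\int f_{ij}^2\le(1+o(1))g/2$.

If the interval contains a special stage, one factor of the product in Lemma 4 is uniform and has density of $L^2$ norm one. Multiplying a variable with density $f$ by an independent $Z\sim\mathrm{Beta}(g_h,1)$ gives the density $t\mapsto\mathbb E[f(t/Z)/Z]$. By Minkowski's inequality, the $L^2$ norm grows by a factor of at most $\mathbb EZ^{-1/2}=(1-1/(2g_h))^{-1}$. Therefore
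$$\int f_{ij}^2\le4\Big(1-\frac1{2g}\Big)^{-2H}=O\big(H^{1/(1+\varepsilon)}\big)=o(g).$$
Apply Lemma 3 and let $\varepsilon\to0$.

**Lower bound in (d).** Keep $C$ and $\delta$ from the lower bound in (c), and suppose that the rule is also uniform. The sums $A_k=\sum_{l\le k}a_l$ diverge. Otherwise $L_1(n)$ would converge almost surely to a finite limit, and $q_{11}(n)$ would not tend to zero. Put
$$k_i=\min\{k:A_k\ge i\sqrt H\},\qquad y_i=\ln k_i,\qquad m=\lfloor\sqrt H\rfloor.$$
Take $n=k_{i+m}$. The expected numbers of successes in $(k_{i+4},n]$ and $(k_{i-4},n]$ are within one of $(m-4)\sqrt H$ and $(m+4)\sqrt H$, respectively. For large $H$, Chebyshev's inequality gives
$$\mathbb P(k_{i-4}<T_{1H}\le k_{i+4})\ge\tfrac12 .$$

This has two consequences for large $i$. First, $\mathbb ET_{1H}\ge k_{i-4}/2$, so (6) gives $y_{i+m}-y_{i-4}\ge\delta H-\ln3$. Hence
$$\liminf_{i\to\infty}\frac{y_i}{i}\ge\frac{\delta H-\ln3}{m+4}.\tag{7}$$
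Second, $C/n\ge q_{1H}(n)\ge1/(4(k_{i+4}-k_{i-4}))$. Since $k_{i+4}-k_{i-4}\le k_{i+4}(y_{i+4}-y_{i-4})$,
$$y_{i+m}-y_{i+4}\le\ln(4C)+\ln(y_{i+4}-y_{i-4}).$$
Average this over $i_0<i\le i_0+I$, for a fixed large $i_0$, and put $z=y_{i_0+I+4}/I$. Telescoping and concavity of the logarithm give
$$(m-4)z-O(1/I)\le\ln(32Cz).$$
For large $I$, the number $w=(m-4)z$ thus satisfies
$$w-\ln w\le\ln\frac{32C}{m-4}+1\le\tfrac12\ln H+O(1).$$
So $w\le(\frac12+o(1))\ln H$. Together with (7), this gives $\delta H\le(\frac12+o(1))\ln H$, and hence $C\ge(1-o(1))H/\ln H$.

**Upper bound in (d).** Use the constant $g=2H/\ln H$ at every stage. By (4), $F(g,0)\sim g/2$ and $F(g,H-1)\sim g/(2\sqrt\pi)$. By log-convexity and Lemma 3, the price is $(1+o(1))H/\ln H$. ∎

## 4 Numerical Illustration

The rule $\alpha=\min\{1,g/N\}$, with $g\ge1$, has price exactly $\max\{F(g,0),F(g,H-1)\}$. Evaluating this formula at $H=100$ gives:

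| $g$ | $1$ | $10$ | $35$ | $100$ |
|---|---|---|---|---|
| Price | $2.3\times10^{58}$ | $7.7\times10^3$ | $17.8$ | $50.3$ |

The block rule in (a) has price at most $8$ at this horizon.

A gain $g\approx H$, as in the step size $(H+1)/(H+N)$ of [9], has price about $H/2$. This exceeds the best anytime price by a factor asymptotic to $\ln H$. When $n$ is known, the rule in (b) decreases almost linearly to zero. Linear decay has been derived for the last iterate in convex optimization by different arguments [3].

## 5 Conclusion

Batch TD is asymptotically at least as accurate as Monte Carlo, but no step-size rule of the kind considered here passes this guarantee on to online TD. We determined the unavoidable loss for four classes of rules and showed that Q-learning pays the same price. Appendix B extends two of the lower bounds to TD($\lambda$).

The leading constant in Theorem 1(a) remains open. Our upper bounds are asymptotic in the number of episodes for each fixed problem. Randomized step sizes, step sizes that depend on rewards, and tied optimal actions are not covered.

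## Appendix A. Linearization and Limits

### A.1 Proof of Lemma 3

We linearize around the unique optimal policy, as in [4] and [21, Appendix A]. Because our step sizes may depend on $n$, we bound the remainder directly. Below, $C$ denotes constants independent of $k,l,n$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Bounds on the index.** Take $n$ large. Regularity gives $a_1(h)=1$. For $0\le l\le k\le n$ with $k\ge1$, it also gives
$$\mathbb P(L_h(k)\le l)=\prod_{r=l+1}^k(1-a_r(h))\le Cl/k.$$
Consequently, for each fixed $0<\theta<1$,
$$\mathbb E L_h(k)^{-\theta}\le Ck^{-\theta},\qquad\max_l\mathbb P(L_h(k)=l)\le Ck^{-3/4}.\tag{8}$$
The second bound uses $a_l(h)\le cl^{-3/4}$. After enlarging $C$, both $\mathbb E(L_h(k)+1)^{-3/4}$ and the largest atom of $L_h(k)$ are at most $C(k+2)^{-3/4}$ for $-1\le k\le n$. Conditioning on one stage at a time yields
$$\mathbb E(T_{ij}+1)^{-3/4}\le Cn^{-3/4},\qquad\max_{l\ge0}\mathbb P(T_{ij}=l)\le Cn^{-3/4}.\tag{9}$$

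**The error recursion.** Put $e_k=Q_k-Q^*$, $\bar e_k=\max_x|e_k(x)|$, and $D_k(s)=\max_uQ_k(s,u)-V^*(s)$. These are uniformly bounded, because the step sizes lie in $[0,1]$. Also $|D_k(s)|\le\max_u|e_k(s,u)|$.

Fix $x$ at stage $h$, and write $a_k=a_k(h)$. The step size $\alpha$ that a visit in episode $k$ would use is determined by earlier episodes. Define $\omega_k$ by $\mu_x\alpha=a_k(1+\omega_k)$, with $\omega_k=0$ if $a_k=0$. Always $|\omega_k|\le k$. If $a_k\le\mu_x/2$ and $N\ge\mu_xk/2$, then $\omega_k=\mu_xk/N-1$. Since $N-1$ is $\mathrm{Bin}(k-1,\mu_x)$, binomial tail and moment bounds give $\|\omega_k\|_4\le Ck^{-1/2}$.

Let $I_k$ indicate a visit to $x$ in episode $k$, and set
$$\xi_k=\frac{I_k}{\mu_x}\big(R+V^*(S')-Q^*(x)\big),\qquad Y_k=\frac{I_k}{\mu_x}\big(D_{k-1}(S')-e_{k-1}(x)\big).$$
Given earlier episodes, $\xi_k$ has mean zero and $Y_k$ has mean $\bar Y_k=(PD_{k-1})(x)-e_{k-1}(x)$, where $P$ is the transition matrix. Equation (1) becomes
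$$e_k(x)=(1-a_k)e_{k-1}(x)+a_k\big[(PD_{k-1})(x)+\xi_k+\zeta_k+r_k\big],\tag{10}$$
where
$$\zeta_k=\omega_k\xi_k+(1+\omega_k)(Y_k-\bar Y_k),\qquad r_k=\omega_k\bar Y_k.$$
The $\zeta_k$ are martingale differences. Moreover, $\|\xi_k+\zeta_k\|_4\le C$ and $\|r_k\|_4\le Ck^{-1/2}$.

**A preliminary rate.** We show that $\|e_k(x)\|_4\le C(k+1)^{-3/8}$, by backward induction on the stage. Unrolling (10) expresses $e_k(x)$ as the sum of the bracketed terms with weights $\mathbb P(L_h(k)=l)$.

By Burkholder's inequality and (8), the martingale part has $L^4$ norm at most $C(\sum_l\mathbb P(L_h(k)=l)^2)^{1/2}\le Ck^{-3/8}$. The term $PD_{l-1}$ vanishes at stage $H$, and otherwise involves only the next stage. By the induction hypothesis, the remaining part has norm at most $C\,\mathbb EL_h(k)^{-3/8}\le Ck^{-3/8}$.

**Linearization.** If $\bar e_k$ is less than half the smallest gap between an optimal and a nonoptimal action, then $D_k(s)=e_k(s,\pi^*(s))$. Hence in all cases $|D_k(s)-e_k(s,\pi^*(s))|\le C\bar e_k^2$.

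Make this replacement in (10), and absorb the difference into $r_k$. The preliminary rate gives
$$\|r_k\|_2\le C\big(\|\omega_k\|_4\|\bar e_{k-1}\|_4+\|\bar e_{k-1}\|_4^2\big)\le Ck^{-3/4},\qquad\|\zeta_k\|_2\le Ck^{-3/8}.$$
The recursion is now linear, and its step sizes depend only on the episode and the stage. Unrolling it through all stages gives
$$e_n(x)=\sum_{y:\,h(y)\ge h(x)}G(x,y)\sum_{l=1}^n\mathbb P(T_{h(x)h(y)}=l)\,(\xi_l+\zeta_l+r_l)(y)+O\big(\mathbb P(T_{h(x)H}=0)\big).$$

By (9), the last term is $O(n^{-3/4})$, and so is the $L^2$ norm of the terms containing $r_l$. For each $y$, the terms containing $\zeta_l$ have second moment at most
$$C\sum_{l\ge1}\mathbb P(T_{h(x)h(y)}=l)^2\,l^{-3/4}\le Cn^{-3/2}.$$
Finally, the $\xi_l(y)$ are uncorrelated and have variances $\sigma^2(y)/\mu_y$. Indeed, episodes are independent, two pairs at one stage cannot both be visited, and the noise at a later stage has conditional mean zero. The missing term $l=0$ of $q_{ij}(n)$ is $O(n^{-3/2})$. This proves the formula.

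The formula bounds the price by the right side of (2), so equality holds there. ∎

### A.2 Proof of Lemma 4

The array $a_k(h)=\min\{1,g_h(k/n)/k\}$ is regular. Since $N\le k$, it induces the stated rule. For $0<t\le t'\le1$, define
$$K_h(t',t)=\frac{g_h(t)}t\exp\Big(-\int_t^{t'}\frac{g_h(z)}z\,dz\Big),$$
and put
$$f_{ii}(t)=K_i(1,t),\qquad f_{i,j+1}(t)=\int_t^1f_{ij}(t')K_{j+1}(t',t)\,dt'.$$
For fixed $t>0$, we have $n\mathbb P(L_h(k)=l)-K_h(k/n,l/n)\to0$ uniformly over $tn\le l\le k\le n$. Induction and Riemann sums then give $n\mathbb P(T_{ij}=\lceil tn\rceil)\to f_{ij}(t)$, uniformly for $t$ bounded away from zero.

Let $\bar g$ bound all the $g_h$. For $1\le l\le k$, we have $\mathbb P(L_h(k)=l)\le(\bar g/l)(l/k)=\bar g/k$. By induction,
$$n\mathbb P(T_{ij}=l)\le\bar g^{\,j-i+1}\big(1+\ln(n/l)\big)^{j-i}.$$
This bound is square integrable as a function of $l/n$. By (9), $n\mathbb P(T_{ij}=0)^2\to0$. Dominated convergence gives $nq_{ij}(n)\to\int f_{ij}^2$.

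For constant $g_h$, the function $K_h(t',\cdot)$ is the density of $t'$ times a $\mathrm{Beta}(g_h,1)$ variable. This proves the first property. For a shared function $g$, each stage adds an independent standard exponential variable in the coordinate $\tau$. Thus $f_{i,i+m}(t)=(g(t)/t)\,p_m(\tau(t))$, and a change of variables gives (3). ∎

## Appendix B. Lower Bounds for TD($\lambda$)

For $0\le\lambda<1$, TD($\lambda$) replaces the target in (1) by the $\lambda$-return
$$Z_h=R_h+(1-\lambda)V_{k-1}(S_{h+1})+\lambda Z_{h+1},\qquad Z_{H+1}=0.$$
Define the price of a rule relative to $v_{\rm MC}$, and put $K=(1-\lambda)H$.

**Theorem 3.** *Every rule for TD($\lambda$) has price at least $\frac18(\log_2K-4)$. Every anytime rule has price at least $(\frac12-o(1))K/\ln K$ as $K\to\infty$. In particular, a price bounded independently of $H$ requires $1-\lambda=O(1/H)$.*

*Proof.* Declare each stage *active* independently with probability $1-\lambda$. Keep $T_{ii}=L_i(n)$. Set $T_{i,j+1}=L_{j+1}(T_{ij}-1)$ if stage $j+1$ is active, and $T_{i,j+1}=T_{ij}$ otherwise. Expanding the $\lambda$-return shows that Lemma 1 holds for these indices. Let $q$ be their largest collision probability.

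For an interval $I$ of stages, obtain $U_I$ from $n+1$ by applying $k\mapsto L_h(k-1)$ at each active $h\in I$, in order. Given that the first active stage is $i$, the variable $U_I$ has the law of $T_{i,\max I}$.

For adjacent intervals $I,J$ of length $2^r$, the variables $U_I,U_J$ are independent, and $U_{I\cup J}\le\min\{U_I,U_J\}$. Both intervals contain an active stage with probability $(1-\lambda^{2^r})^2$. Conditioning on their first active stages and applying Lemma 2 gives
$$\mathbb EU_{I\cup J}\le\tfrac12(\mathbb EU_I+\mathbb EU_J)-\tfrac18(1-\lambda^{2^r})^2(1/q-1).$$
As in Theorem 1(a), the price is at least $\frac18\sum_{0\le r<\lfloor\log_2H\rfloor}(1-\lambda^{2^r})^2$. Let $r_0=\lceil\log_2\frac1{1-\lambda}\rceil$. For $s\ge0$, the term with $r=r_0+s$ is at least $1-2e^{-2^s}$. The sum is therefore at least $\lfloor\log_2H\rfloor-r_0-2\ge\log_2K-4$.

For an anytime rule, let $C$ be its price plus one, and assume $C\le K$. The first claim gives $C\to\infty$ as $K\to\infty$. The bound $\mathbb EL_h(k)\le(1-\delta)k+B$ in the proof of Theorem 1(c) uses only $q_{hh}$, so it still holds. Averaging over the active stages replaces (6) by $\mathbb ET_{1H}\le e^{-\delta K}n+HB$. Lemma 2 then gives $\delta K\le\ln(8K)$, which proves the second claim. ∎
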